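\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eff}{\mathrm{Eff}}
\newcommand{\lEff}{\underline{\mathrm{Eff}}}
\newcommand{\uEff}{\overline{\mathrm{Eff}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{The Sharp Quantum Cram\'er--Rao Bound for Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimax probability of missing a parameter of a quantum state by more than $\eps$, given $n$ copies, as $\eps\to0$ and $n\eps^2\to\infty$. Classically its exponent is $n\eps^2/2V$, where $V$ is the Cram\'er--Rao variance. Quantum U-statistics were recently shown to have the same exponent, with $V$ given by the quantum Fisher information. We prove that this is not the quantum limit. For every analytic one-parameter family of pure states, the optimal exponent is larger by exactly the factor
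\[
\kappa_*=\Bigg(\frac{2\pi}{1+\sqrt{1+x_1^2}}\Bigg)^2=1.25737\ldots,
\]
where $x_1$ is the first positive root of $\tan x=x$. No analytic model of constant rank, with any number of nuisance parameters, allows a larger factor. We also characterize the models whose factor is one. They include the model of a completely unknown state, where quantum U-statistics are therefore optimal among all measurements, but they include no noncommuting one-parameter model. Finally, we find the exact factor for qubit phase estimation at every noise level, in terms of a planar obstacle problem. This gives the leading constant in the sample complexity of that task, and shows that the quantum Chernoff bound is unattainable for it at small tolerances.
\end{abstract}

\section{Introduction}

A basic task in quantum statistics is to estimate a real quantity $f(\theta)$ from $n$ copies of a state in a known model $\{\rho_\theta\}$. The best asymptotic variance is $V/n$, where $V$ is the Cram\'er--Rao bound computed from the quantum Fisher information (QFI) \cite{Helstrom,Holevo,TAD}. An experiment, however, is usually summarized by a confidence interval, and the length of a high-confidence interval depends on tails. In regular classical models this distinction disappears at leading order. Throughout the moderate deviation regime $\eps\to0$, $n\eps^2\to\infty$, the best locally uniform guarantee is \cite{Kallenberg,PS}
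\begin{equation}\label{eq:classical}
\Pr\big(|\hat f-f(\theta)|>\eps\big)=\exp\Big[-(1+o(1))\frac{n\eps^2}{2V}\Big].
\end{equation}

Dasgupta, Warsi and Chatterjee \cite{DWC} recently obtained \eqref{eq:classical}, with the quantum value of $V$, for the quantum U-statistics of Gu\c{t}\u{a} and Butucea \cite{GB}. They interpret this as an operational meaning of the QFI. Their theorem concerns one estimator, and it leaves open whether another measurement could concentrate faster.

We answer this question. Call the ratio of the locally minimax exponent to $n\eps^2/2V$ the \emph{concentration efficiency} $\Eff$ of the estimation problem (Definition \ref{def:eff}). We prove three results about it.

\subsection{The Sharp Universal Constant}

Theorem \ref{thm:main} states that every analytic model of constant rank satisfies
\begin{equation}\label{eq:kappa}
1\le\Eff\le\kappa_*:=\Bigg(\frac{2\pi}{1+\sqrt{1+x_1^2}}\Bigg)^2=1.25737\ldots,\qquad \tan x_1=x_1,\quad x_1=4.4934\ldots,
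\end{equation}
and that $\Eff=\kappa_*$ for every one-parameter family of pure states. For such a family, the optimal measurement asymptotically needs about $20\%$ fewer copies than the QFI predicts for the same accuracy and confidence. The guarantee is uniform in the unknown parameter, so it is not a superefficiency effect.

The closest earlier converse is due to Hayashi \cite{Hayashi}, who built on work of Nagaoka. He proved that the QFI bounds the Bahadur exponent of strongly consistent estimators. He also showed that the larger Kubo--Mori information can be reached at a single point, but not at all points. A strongly consistent estimator must perform well at all small tolerances simultaneously. The minimax problem for a \emph{prescribed} tolerance is different, and to our knowledge the constant \eqref{eq:kappa} is new.

\subsection{When Quantum U-Statistics Are Optimal}

Let $X$ be the efficient influence operator of $f$ at the state $\rho$. Theorem \ref{thm:dichotomy} states that
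\[
\Eff=1\quad\Longleftrightarrow\quad i[X,\rho]\ \text{is tangent to the model}.
\]
This is a one-operator form of Holevo's $\mathcal D$-invariance \cite{Holevo}. It holds when the state is completely unknown. We thereby obtain the converse that is missing from \cite{DWC}: in their setting no measurement improves on the U-statistic. In a one-parameter model, by contrast, the condition holds only if $\rho$ commutes with its derivative.

\subsection{Noisy Phase Estimation and the Chernoff Bound}

For a qubit with Bloch vector of length $r$ and unknown phase, Theorem \ref{thm:qubit} gives $\Eff=\kappa(r)$. The function $\kappa$ is defined in Section \ref{sec:constant}, and $\kappa(1)=\kappa_*$. Consequently, the number of copies needed for accuracy $\eps$ and failure probability $\delta$ is
\[
(1+o(1))\,\frac{2\log(1/\delta)}{\kappa(r)\,r^2\eps^2}\qquad\text{as }\eps,\delta\to0 .
\]

For finitely many hypotheses, the optimal error exponent is the least pairwise quantum Chernoff distance \cite{ANSV,Li,CL}. Meyer, Khatri, Stilck Fran\c{c}a, Eisert and Faist \cite{Meyer} proved the corresponding upper bound for estimation with a fixed tolerance, and found the exact rate for commuting families. For the qubit family, we find the rate as the tolerance tends to zero. It lies strictly between the QFI value and their upper bound, for every $r\in(0,1]$.

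\subsection{The Origin of the Gain}

The following calculation explains the effect, although the proofs do not use it. Let $[x,p]=i$, and take the real Gaussian wave function in which $x$ has variance one. Then
\[
\big\langle e^{\lambda(x+\xi p^2)}\big\rangle=(1-\xi\lambda/2)^{-1/2}\exp\big(\lambda^2/2-\xi\lambda^3/12\big),\qquad \xi\lambda<2 .
\]
When $\lambda$ is large and $\xi\lambda$ is a small constant, the first factor is negligible. A cubic phase in $p$ therefore skews the outcome without widening it, and a suitably recentred interval becomes shorter. The optimal measurement replaces the cubic phase by the conjugate of a harmonic function. The same harmonic function proves the converse.

Section \ref{sec:setting} sets up the problem, and Section \ref{sec:constant} defines $\kappa$. Section \ref{sec:ach} constructs the measurement. Section \ref{sec:gauss} proves the converse for Gaussian states. Section \ref{sec:main} transfers it to $n$ copies and gives the applications. Two technical lemmas are proved in the appendices.

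\section{Concentration Efficiency of a Quantum Statistical Model}\label{sec:setting}

\begin{assumption}[Regularity]\label{ass}
The states $\rho_\theta$ act on a finite-dimensional space, have constant rank, and depend real-analytically on $\theta$ near $0\in\R^p$. The derivatives $\partial_j\rho$ at $0$ are linearly independent. The function $f$ is $C^1$, with $f(0)=0$ and $\nabla f(0)\neq0$.
\end{assumption}

Write $\rho=\rho_0$, and let $\mathcal T$ be the real span of the $\partial_j\rho$. Choose Hermitian $L_j$ with $\partial_j\rho=\frac12(L_j\rho+\rho L_j)$, and let $J_{jk}=\re\Tr[\rho L_jL_k]$ be the QFI matrix. The Cram\'er--Rao variance and the efficient influence operator \cite{TAD} are
\[
V=\nabla f(0)^{T}J^{-1}\nabla f(0),\qquad X=\sum_j\big(J^{-1}\nabla f(0)\big)_jL_j .
\]
They satisfy
\begin{equation}\label{eq:X}
\Tr[\rho X]=0,\qquad \Tr[\rho X^2]=V,\qquad \Tr[X\partial_j\rho]=\partial_jf(0),\qquad X\rho+\rho X\in\mathcal T .
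\end{equation}

Limits in $n$ are taken along an arbitrary sequence of pairs $(n,\eps)$ with $\eps\to0$ and
\[
N:=n\eps^2/V\to\infty .
\]
Rescaling $f$ and $\eps$ together allows us to assume $V=1$ whenever convenient.

\begin{definition}[Concentration Efficiency]\label{def:eff}
Let
\[
\mathrm{err}_n(\eps,R)=\inf_{\hat f}\ \sup_{|\theta|\le R\eps}\ \Pr\nolimits_\theta\big(|\hat f-f(\theta)|>\eps\big),
\]
where the infimum is over all real-valued measurements of $\rho_\theta^{\otimes n}$. Set
\[
\lEff=\lim_{R\to\infty}\liminf_n\frac{-2\log\mathrm{err}_n(\eps,R)}{N},\qquad
\uEff=\lim_{R\to\infty}\limsup_n\frac{-2\log\mathrm{err}_n(\eps,R)}{N}.
\]
We write $\Eff$ when the two agree.
\end{definition}

Both expressions are non-increasing in $R$. Thus, if $\uEff>2E$, then for every $R$ we have $\mathrm{err}_n(\eps,R)<e^{-NE}$ along a subsequence.

The gain will come from observables that carry no first-order signal but fail to commute with $X$.

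\begin{definition}[Incompatibility]
A Hermitian operator $P$ is \emph{ancillary} if $\Tr[\rho P]=0$ and $\Tr[P\partial_j\rho]=0$ for all $j$. The \emph{incompatibility} of the problem is
\[
\tau=\max\Big\{\frac{|\Tr(\rho[X,P])|}{2\sqrt V}:\ P\text{ ancillary},\ \Tr[\rho P^2]\le1\Big\}.
\]
\end{definition}

\begin{lemma}\label{lem:tau}
We have $0\le\tau\le1$, and $\tau=0$ if and only if $i[X,\rho]\in\mathcal T$. If $p=1$, then $\tau=0$ if and only if $[\rho,\partial_1\rho]=0$. If $p=1$ and $\rho$ is pure, then $\tau=1$.
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $\tau\le1$. The orthogonal complement of the ancillary operators is $\R\rho+\mathcal T$, and its traceless elements form $\mathcal T$. This proves the first equivalence.

Let $p=1$. If $i[X,\rho]=\alpha\,\partial_1\rho$, then pairing with $X$ gives $\alpha=0$. In an eigenbasis of $\rho$, with eigenvalues $\lambda_j$, we have $(\partial_1\rho)_{jk}=\frac12(\lambda_j+\lambda_k)(L_1)_{jk}$. Hence $[X,\rho]=0$ is equivalent to $[\partial_1\rho,\rho]=0$.

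Finally, let $\rho=|\psi\rangle\langle\psi|$ and $P=i[X,\rho]$. Then $P\psi=iX\psi$, so $\Tr[\rho P]=0$, $\Tr[\rho XP]=iV$ and $\Tr[\rho P^2]=V$. Since $\Tr[\rho XP]$ has zero real part and $p=1$, the operator $P$ is ancillary. Thus $\tau=1$.
\end{proof}

\section{The Rate Constant and an Obstacle Problem}\label{sec:constant}

Fix $\tau\in(0,1]$, and put $c=\tau^2$ and $s=1-c$. We identify $z=u+iv$ with $(u,v)$. For $E>0$, define
\[
a=\sqrt{E/2c},\qquad b(u)=(E/2-cu^2)_+,\qquad Q(u,v)=E-2cu^2+2v^2-2v .
\]
Let $h=h_E$ be the bounded continuous function on $\{v\ge0\}$ such that
\begin{equation}\label{eq:obstacle}
h\ge0,\qquad h(u,0)=b(u),\qquad \Delta h=2s\,\one_{\{h>0\}}\quad\text{in }\{v>0\}.
\end{equation}
For $\tau=1$, this is the Poisson integral $\mathcal Pb$. For $\tau<1$, it is the solution of a classical obstacle problem.

\begin{lemma}[Properties of $h$]\label{lem:h}
Problem \eqref{eq:obstacle} has a unique bounded continuous solution, and:
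\begin{enumerate}
\item[(a)] $h$ is even in $u$, is non-increasing in $|u|$, and tends to $0$ at infinity, while $h(0,v)$ is non-increasing in $v$;
\item[(b)] $h+cu^2$ is convex in $u$;
\item[(c)] $h\le\big(\sqrt{E/2}-\sqrt s\,v\big)_+^2$;
\item[(d)] $0\le h_{E'}-h_E\le(E'-E)/2$ for $E'\ge E$.
\end{enumerate}
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{app:h}.
\end{proof}

\subsection{Definition and Evaluation of the Constant}

Define
\[
\mu(E)=\min_{v\ge0}\big(Q(0,v)-h(0,v)\big).
\]
By Lemma \ref{lem:h}(d), $\mu$ is continuous and strictly increasing. It is positive for $E>1$, because $Q(0,v)\ge E-\frac12$ and $h\le E/2$.

\begin{lemma}[The Function $\kappa$]\label{lem:kappa}
The function $\mu$ has a unique zero $E_\tau$. The number $\kappa(\tau):=2E_\tau$ satisfies
\begin{equation}\label{eq:kbounds}
1+\frac{\tau^4}{9+6\tau^2}\le\kappa(\tau)\le\frac{2}{1+\sqrt{1-\tau^4}},\qquad s\,\kappa(\tau)<1 .
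\end{equation}
Moreover, $\kappa(1)=\kappa_*$.
\end{lemma}

We also set $\kappa(0)=1$.

\begin{proof}
Let $0<t<1$ and $v_\pm=(1\pm t)/2$. On the strip $0\le v\le v_+$, consider
\[
k=\frac E2-cu^2+v^2+\frac{c}{3v_+}(3u^2v-v^3)-\Big(\frac{E}{2v_+}+\Big(1-\frac c3\Big)v_+\Big)v .
\]
This function is bounded above and has Laplacian $2s$. It is at most $b$ on the lower edge and vanishes on the upper edge. The maximum principle gives $k\le h$. Direct substitution shows that $Q(0,v_-)\le k(0,v_-)$ exactly when
\[
2E\le1+\tfrac{2c}{3}t-\big(1+\tfrac{2c}{3}\big)t^2 .
\]
Taking $t=c/(3+2c)$ proves the existence of $E_\tau$ and the lower bound in \eqref{eq:kbounds}.

At $E=E_\tau>\frac12$, some $v$ satisfies $0<Q(0,v)=h(0,v)$. Lemma \ref{lem:h}(c) then gives
\[
E/2+(2-s)v^2\le\big(2-\sqrt{2Es}\big)v .
\]
By the arithmetic--geometric mean inequality, $\sqrt{2E}\,(\sqrt s+\sqrt{2-s})\le2$. This proves the rest of \eqref{eq:kbounds}.

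For $\tau=1$, we have $E=2a^2$ and
\[
h(0,v)=\frac1\pi\int_{-a}^a\frac{v(a^2-x^2)}{x^2+v^2}\,dx=\frac2\pi\Big[(a^2+v^2)\arctan\frac av-av\Big].
\]
Put $v=a\cot(\beta/2)$ with $0<\beta<\pi$. The inequality $Q(0,v)\le h(0,v)$ becomes
\[
\frac\pi a\ge1+\frac{2\pi-\beta}{\sin\beta}.
\]
The minimum of $x/|\sin x|$ on $(\pi,2\pi)$ is attained at $x_1$ and equals $\sqrt{1+x_1^2}$. Hence the zero of $\mu$ has $a=\pi/(1+\sqrt{1+x_1^2})$, and $\kappa(1)=4a^2=\kappa_*$.
\end{proof}

\subsection{A Holomorphic Potential and Two Contours}

Let $E\ge E_\tau$ be so close to $E_\tau$ that
\begin{equation}\label{eq:near}
2\mu(E)\le E-\tfrac12,\qquad 2Es<1 .
\end{equation}
Let $v_*$ attain the minimum defining $\mu(E)$. It is positive, since $(Q-h)(0,0)=E/2>\mu(E)$.

By Lemma \ref{lem:h}(a), the set $\Omega=\{v>0,\ h>0\}$ is simply connected, and its horizontal sections are intervals. The function $h-sv^2$ is harmonic there, so it is the real part of a holomorphic function $H$. The real part of $H(z)-E/2+cz^2$ vanishes on $(-a,a)$. Schwarz reflection therefore extends $H$ across $(-a,a)$ to the mirror image of $\Omega$. For $z=u+iv\in\Omega\cup(-a,a)$, we obtain
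\begin{equation}\label{eq:H}
\re H(z)=h(z)-sv^2,\qquad \re H(\bar z)=Q(z)-h(z)+2v-sv^2 .
\end{equation}
For small $\eta>0$, define $a_\eta\in(0,a)$ by $b(a_\eta)=\eta$.

\begin{lemma}[Contours]\label{lem:contours}
For arbitrarily small $\eta>0$, there are piecewise analytic arcs $\Gamma$ and $\Gamma'$ from $-a_\eta$ to $a_\eta$ with the following properties. Both meet the real axis transversally, and otherwise lie in $\Omega$, as do the regions they enclose. Moreover:
\begin{enumerate}
\item[(a)] $h=\eta$ on $\Gamma$;
\item[(b)] $\Gamma'$ consists of two sides, on which $Q-h\le\eta$, and a horizontal segment centred at $iv_*$, on which $Q-h\le\mu(E)-cu^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Sard's theorem, we may take $\eta$ to be a regular value of $h$ in $\Omega$. The level set $\{h=\eta\}$ is then a compact analytic one-dimensional manifold with boundary $\{\pm a_\eta\}$. It is transversal to the real axis because $b'(a_\eta)\neq0$. Let $\Gamma$ be the component joining these two points. The enclosed region lies in $\Omega$, since the horizontal sections of $\Omega$ are intervals.

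By \eqref{eq:near}, $Q(0,v_*)\ge2\mu(E)$, so $h\ge Q/2$ at $iv_*$. The function $h-Q/2$ is even and convex in $u$, and is therefore nonnegative on the line $v=v_*$. It is also superharmonic, nonnegative on the real axis, and tends to $+\infty$ as $|u|\to\infty$. Hence
\[
h\ge Q/2\qquad\text{for }0\le v\le v_* .
\]
Take $2\eta<E-\frac12$, and let $\Gamma'$ be the boundary of $\{Q>2\eta,\ 0<v<v_*\}$ without its bottom edge. We have $h\ge\eta$ on the closure of this region, and $Q-h\le\eta$ on its sides. The bound on its top edge follows from Lemma \ref{lem:h}(b).
\end{proof}

\section{A Measurement That Exceeds the Fisher Rate}\label{sec:ach}

In this section $E=E_\tau$. Here and below, Fourier transforms are scaled as
\[
\hat\psi(u)=\int\psi(x)e^{-iNxu}\,dx .
\]
Define the unimodular function
\begin{equation}\label{eq:U}
U(u)=e^{iN(\im H(u)-u)}\quad(|u|<a),\qquad U(u)=1\quad(|u|\ge a).
\end{equation}
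For $\tau=1$ it is explicit. In that case $a=\sqrt{\kappa_*}/2$, and we may take
\[
\im H(u)=\frac1\pi\Big[2au+(a^2-u^2)\log\frac{a+u}{a-u}\Big],
\]
which is the phase of an outer, or minimum-phase, function.

\begin{lemma}[Localization by a Phase]\label{lem:phase}
For arbitrarily small $\eta>0$, there are $\Lambda<\infty$ and functions $\psi=\psi_N$ supported in $[-1,1]$ such that
\begin{align}
\sup_u\big|\hat\psi(u)-U(u)e^{-cNu^2}\big|&\le e^{N[-E/2+\eta+o(1)]},\label{eq:ph1}\\
|\psi(x)|&\le e^{N[-E/2+\eta+o(1)]}\max_{0\le v\le\Lambda}e^{N[v(1\mp x)-sv^2]}.\label{eq:ph2}
\end{align}
The second bound holds for both signs, uniformly in $x$.
\end{lemma}

\begin{proof}
Let $F(z)=e^{N[H(z)-iz-E/2]}$, so that $F(u)=U(u)e^{-cNu^2}$ on $(-a,a)$. Put
\[
\psi^\circ(x)=\frac N{2\pi}\int_{-a_\eta}^{a_\eta}F(u)e^{iNxu}\,du .
\]
By \eqref{eq:H},
\[
|F(z)e^{iNxz}|=e^{N[-E/2+h+v(1-x)-sv^2]},\qquad
|F(\bar z)e^{iNx\bar z}|=e^{N[-E/2+Q-h+v(1+x)-sv^2]} .
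\]
Move the path of integration either to $\Gamma$ or to the mirror image of $\Gamma'$. Let $\Lambda$ bound the heights of these arcs. Since $\mu(E)=0$, Lemma \ref{lem:contours} gives \eqref{eq:ph2} for $\psi^\circ$.

For $|x|>1$, transversality gives $\int e^{-N(|x|-1)v}|dz|=O(1/|x|)$ on either arc. Therefore $\psi=\psi^\circ\one_{[-1,1]}$ satisfies $\|\psi^\circ-\psi\|_2\le e^{N[-E/2+\eta+o(1)]}$. By Plancherel's theorem, the same bound holds for the $L^2$ norm of $w=F\one_{[-a_\eta,a_\eta]}-\hat\psi$.

On each of the three intervals cut out by $\pm a_\eta$, every fixed Sobolev norm $\|w\|_{W^{k,2}}$ is polynomially bounded in $N$. Apply the interpolation inequality
\[
\|w\|_\infty\le C_k\|w\|_2^{1-1/(2k)}\|w\|_{W^{k,2}}^{1/(2k)}
\]
there, with $k$ arbitrarily large. It gives the same exponential bound for $\|w\|_\infty$. Finally, $e^{-cNu^2}\le e^{N[-E/2+\eta]}$ for $|u|\ge a_\eta$, which proves \eqref{eq:ph1}.
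\end{proof}

\begin{proposition}[Achievability]\label{prop:ach}
Under Assumption \ref{ass}, $\lEff\ge\kappa(\tau)$.
\end{proposition}

\begin{proof}
Take $V=1$. If $\tau=0$, measure $X$ on each copy and average the outcomes. The Chernoff bound and \eqref{eq:X} give $\lEff\ge1$.

Now let $\tau>0$. Fix $R$, fix $\eta$ and $\Lambda$ as in Lemma \ref{lem:phase}, and let $0<\gamma<1$. By \eqref{eq:X}, an ancillary $P$ has $\re\Tr[\rho XP]=0$. We may thus scale a maximizer in the definition of $\tau$ so that
\[
\Tr[\rho XP]=\frac{i(1-\gamma)}2,\qquad \Tr[\rho P^2]=\frac{(1-\gamma)^2}{4c}.
\]
Define the collective observables
\[
Z=\frac1{n\eps}\sum_{j=1}^nX^{(j)},\qquad Y=\frac1{n\eps}\sum_{j=1}^nP^{(j)} .
\]
\emph{The estimator applies the unitary $U(Y)$ and then measures $\eps Z$.} Put $t=f(\theta)/\eps$ and $\|B\|_\theta^2=\Tr[\rho_\theta^{\otimes n}B^*B]$. The failure probability is $\|\one_{\{|Z-t|>1\}}U(Y)\|_\theta^2$.

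\emph{Step 1: Exponential moments.} Let $\zeta=\beta+i\alpha$ and $\lambda\in\R$. For $|\theta|\le R\eps$, we have $\Tr[\rho_\theta X]=\eps t+o(\eps)$ and $\Tr[\rho_\theta P]=o(\eps)$. Taylor expansion gives
\[
\Tr\big[\rho_\theta e^{\eps\bar\zeta P}e^{2\eps\lambda X}e^{\eps\zeta P}\big]
=1+2\eps^2\Big[\lambda t+\lambda^2-(1-\gamma)\lambda\alpha+\frac{(1-\gamma)^2\beta^2}{4c}+o(1)\Big].
\]
Raising this to the power $n/2$, we obtain
\begin{equation}\label{eq:mgf}
\big\|e^{N\lambda(Z-t)}e^{N\zeta Y}\big\|_\theta=\exp N\Big[\lambda^2-(1-\gamma)\lambda\alpha+\frac{(1-\gamma)^2\beta^2}{4c}+o(1)\Big],
\end{equation}
uniformly in $|\theta|\le R\eps$ and in bounded $\lambda$ and $\zeta$.

\emph{Step 2: Inverting the Gaussian factor.} For constants $A_1$ and $A_2$, let
\[
g(y)=e^{cNy^2}\one_{\{|y|\le A_1\}},\qquad
g_\alpha(y)=\sqrt{\frac{N}{4\pi c}}\int_{-A_2}^{A_2}e^{N(\zeta y-\zeta^2/4c)}\,d\beta .
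\]
Put $M=2\Lambda+E$. We claim that, for suitable $A_1,A_2$ and all large $N$,
\begin{equation}\label{eq:trunc}
\|\one_{\{|Y|>A_1\}}\|_\theta\le e^{-MN},\qquad \|g(Y)-g_\alpha(Y)\|_\theta\le e^{-MN}\quad\text{for }|\alpha|\le2\Lambda .
\end{equation}
Use $\one_{\{|y|>A_1\}}\le e^{-NA_1}(e^{Ny}+e^{-Ny})$ together with \eqref{eq:mgf}. This gives the first inequality for large $A_1$. It also bounds $\|\one_{\{|Y|>A_1\}}g_\alpha(Y)\|_\theta$ by
\[
\exp N\Big[-A_1+\sup_{\beta\in\R}\frac{\alpha^2-\beta^2+(1-\gamma)^2(|\beta|+1)^2}{4c}+o(1)\Big].
\]
The supremum is finite and does not depend on $A_2$, so we can choose $A_1$ first. The integral defining $g_\alpha(y)$, taken over all of $\R$, equals $e^{cNy^2}$. A sufficiently large $A_2$ therefore makes $|g-g_\alpha|\le e^{-(M+1)N}$ on $[-A_1,A_1]$. This proves \eqref{eq:trunc}.

Taking $\alpha=0$ and using \eqref{eq:mgf} shows that $\|g(Y)\|_\theta\le e^{o(N)}$. With \eqref{eq:ph1}, this yields
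\begin{equation}\label{eq:replace}
\|U(Y)-\hat\psi(Y)g(Y)\|_\theta\le e^{N[-E/2+\eta+o(1)]}.
\end{equation}

\emph{Step 3: The two tails.} Let $|x|\le1$ and $0\le v\le\Lambda$. Replace $g$ by $g_\alpha$ with $\alpha=\pm2cv$, and bound the indicator below by $e^{Nv(\pm(Z-t)-1)}$. Equations \eqref{eq:mgf} and \eqref{eq:trunc} give
\[
\big\|\one_{\{\pm(Z-t)>1\}}e^{-iNxY}g(Y)\big\|_\theta\le\exp N\big[sv^2-v(1\mp x)+\gamma\Lambda(2\Lambda+1)+o(1)\big].
\]
For each $x$ and each sign, choose $v$ to attain the maximum in \eqref{eq:ph2}. The terms depending on $v$ then cancel. Since $\hat\psi(Y)=\int\psi(x)e^{-iNxY}dx$, the triangle inequality and \eqref{eq:replace} imply
\[
\|\one_{\{|Z-t|>1\}}U(Y)\|_\theta\le\exp N\big[-E/2+\eta+\gamma\Lambda(2\Lambda+1)+o(1)\big].
\]
Square this bound, let $\gamma\to0$, and then let $\eta\to0$.
\end{proof}

\section{The Converse for Gaussian States}\label{sec:gauss}

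We first show that no phase, even one with values in a Hilbert space, localizes better than \eqref{eq:U}. For $s>0$, the proof truncates a Fourier integral at a point that depends on $\im z$. This device comes from work of Beurling, Dyn'kin and Volberg on almost analytic functions; see \cite{Koosis}.

\begin{lemma}[Optimality of the Phase]\label{lem:converse}
Let $N\to\infty$ along a sequence. Suppose that $\psi=\psi_N$ is an integrable Hilbert-space-valued function with $\|\hat\psi(u)\|=e^{-cNu^2}$ for all real $u$. Suppose also that
\begin{equation}\label{eq:tail}
\int_{|x|>1-2sy}\|\psi(x)\|\,dx\le e^{N[-E/2+sy^2+o(1)]},
\end{equation}
uniformly over $y\ge0$ with $2sy\le1$. Then $E\le E_\tau$.
\end{lemma}

\begin{proof}
Assume that $E>E_\tau$. Decreasing $E$ preserves \eqref{eq:tail}, so we may assume both \eqref{eq:near} and $\mu(E)>0$. By Lemma \ref{lem:h}(c), $2sv<1$ on the closure of $\Omega$. Define
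\[
\Psi_y(z)=\int_{|x|\le1-2sy}\psi(x)e^{-iNxz}\,dx,\qquad \omega(v)=-E/2+v-sv^2 .
\]
Each $\Psi_y$ is entire. For $y\le y'$ and $v\ge0$, condition \eqref{eq:tail} gives
\begin{align}
\|\Psi_y(u\pm iv)-\Psi_{y'}(u\pm iv)\|&\le e^{N[\omega(v)+s(v-y)^2+o(1)]},\label{eq:A}\\
\|\Psi_0(u)-\hat\psi(u)\|&\le e^{N[-E/2+o(1)]}.\label{eq:B}
\end{align}

\emph{Step 1: A growth bound.} We claim that, locally uniformly in $\{v\ge0,\ 2sv\le1\}$,
\begin{equation}\label{eq:growth}
\|\Psi_v(u\pm iv)\|\le e^{N[\omega(v)+h(u,v)+o(1)]}.
\end{equation}
Replacing $\psi(x)$ by $\psi(-x)$ shows that it suffices to treat the upper sign. The function $e^{iNz}\Psi_0(z)$ is bounded in the upper half-plane. By \eqref{eq:B}, its boundary norm is at most $e^{N[-E/2+b(u)+o(1)]}$. The logarithm of its norm is subharmonic, so
\begin{equation}\label{eq:poisson}
\|\Psi_0(z)\|\le e^{N[-E/2+v+\mathcal Pb(z)+o(1)]}.
\end{equation}
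For $s=0$, this is the claim.

For $s>0$, define on the strip $0\le v\le1/(2s)$ the upper semicontinuous function
\[
\chi(z)=\limsup_{N\to\infty,\ z'\to z}\Big(\frac1N\log\|\Psi_{v'}(z')\|-\omega(v')\Big),\qquad v'=\im z' .
\]
It suffices to show that $\chi\le h$. By \eqref{eq:A} and \eqref{eq:poisson}, $\chi\le\mathcal Pb+sv^2$. In particular, $\chi\le h$ on the lower edge.

To treat the rest of the strip, take $y=v$ and $y'=1/(2s)$ in \eqref{eq:A}, whose proof bounds the mass of $\psi$ on the annulus between the two cutoffs. To use the tail bound on this annulus correctly, divide $[y,y']$ into $N$ equal pieces, and apply \eqref{eq:tail} at the upper end of each piece. The resulting estimate, which is the form of \eqref{eq:A} that we use throughout, is
\begin{equation}\label{eq:Aprime}
\|\Psi_y(u\pm iv)-\Psi_{y'}(u\pm iv)\|\le\exp N\Big[\omega(v)+s\max_{y\le y''\le y'}(v-y'')^2+o(1)\Big].
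\end{equation}
That is, the quantity $(v-y)^2$ in \eqref{eq:A} is to be maximized over the interval between the cutoffs. With $y=0$ and $y'=v$, this gives the bound on $\chi$ just stated. Since $\Psi_{1/(2s)}=0$, it also gives $\chi\le s(v-1/(2s))^2$. Thus $\chi$ is bounded above, and $\chi\le h$ on the upper edge.

Next apply the sub-mean-value inequality to $\log\|\Psi_{v'}\|$ on a circle of radius $d$ about $z'$. Using \eqref{eq:Aprime} and Fatou's lemma, we find, for interior $z_0$ and small $d$,
\begin{equation}\label{eq:submean}
\chi(z_0)\le\operatorname*{avg}_{|z-z_0|=d}\max\{\chi(z),sd^2\}-sd^2/2 .
\end{equation}
The function $j=\cosh(su)\cos(sv)$ is harmonic and positive on the strip, and tends to infinity with $|u|$. Suppose that $\chi-h-\nu j$ has a positive supremum $m$ for some $\nu>0$. The supremum is attained on a compact subset of the interior. Choose a maximizer $z_0$ with largest imaginary part.

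If $sd^2<m$, then $\max\{\chi,sd^2\}\le h+\nu j+m$ on the circle, with strict inequality on its upper half. Since $\Delta h\le2s$, the average of $h$ over the circle is at most $h(z_0)+sd^2/2$. Now \eqref{eq:submean} gives $\chi(z_0)<\chi(z_0)$, a contradiction. Letting $\nu\to0$ proves \eqref{eq:growth}.

\emph{Step 2: An upper bound on a test integral.} Take $\eta$, $\Gamma$ and $\Gamma'$ from Lemma \ref{lem:contours}, and set
\[
G(z)=e^{N[E-sv_*^2+2i(1-sv_*)z-H(z)]},\qquad I=\int_{-a_\eta}^{a_\eta}e^{-2cNu^2}G(u)\,du .
\]
By \eqref{eq:H},
\begin{equation}\label{eq:G}
|G(z)|=e^{-N[2\omega(v)+h(z)+s(v-v_*)^2]}\qquad\text{on }\Omega\cup(-a,a).
\end{equation}
The functions $q_y(z)=\langle\Psi_y(\bar z),\Psi_y(z)\rangle$ are entire. By \eqref{eq:B},
\[
|q_0(u)-e^{-2cNu^2}|\le e^{N[-E+b(u)+o(1)]}.
\]
Hence $I$ differs from $\int_{-a_\eta}^{a_\eta}q_0G$ by at most $e^{o(N)}$.

Cut the region under $\Gamma$ into layers $kd\le v\le(k+1)d$, for a fixed small $d$. Apply Cauchy's theorem to $q_{kd}G$ on the $k$th layer, and sum over $k$. This expresses $\int q_0G$ as a finite sum of two kinds of integrals, which we bound by \eqref{eq:growth}, \eqref{eq:Aprime} and \eqref{eq:G}:
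\begin{itemize}
\item On pieces of $\Gamma$, the integrand $q_{kd}G$ has modulus at most $e^{N[\eta+2sd^2+o(1)]}$.
\item On the horizontal cuts, the integrand $(q_{kd}-q_{(k+1)d})G$ has modulus at most $e^{N[2sd^2+o(1)]}$. Indeed, in each term of the difference, one factor is bounded by \eqref{eq:Aprime}, and only the other contributes $h$.
\end{itemize}
It follows that $|I|\le e^{N[\eta+2sd^2+o(1)]}$.

\emph{Step 3: Evaluation of the test integral.} The integrand of $I$ is $e^{NS(z)}$, where $S$ is holomorphic, does not depend on $N$, and satisfies
\[
\re S=Q-h-s(v-v_*)^2 .
\]
Move the path to $\Gamma'$. The sides contribute $O(e^{N\eta})$. The gradient of $\re S$ vanishes at $iv_*$, by symmetry and the choice of $v_*$. Hence $S'(iv_*)=0$. On the horizontal segment, $\re S\le\mu(E)-cu^2$, with equality at $u=0$. By Laplace's method, the modulus of its contribution is asymptotic to a positive constant times $N^{-1/2}e^{N\mu(E)}$. Choosing $\eta+2sd^2<\mu(E)$ contradicts Step 2.
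\end{proof}

Let $\varphi_t^{M}\in L^2(\R)$ be the square root of the normal density with mean $t$ and variance $1/M$. Define
\begin{equation}\label{eq:thermal}
\sigma_t^N=\mathbb E\,\big|\varphi^{N/c}_{t+\xi}\big\rangle\big\langle\varphi^{N/c}_{t+\xi}\big|,\qquad \xi\sim\mathcal N(0,s/N).
\end{equation}
This is the one-mode Gaussian state with purity $\tau$, position mean $t$, position variance $1/N$, zero mean momentum, and uncorrelated quadratures.

\begin{proposition}[Gaussian Converse]\label{prop:gauss}
Suppose that, for every $R$, there are arbitrarily large $N$ and measurements of $\sigma_t^N$ whose outcomes $T$ satisfy $\Pr_t(|T-t|>1)\le e^{-NE}$ for all $|t|\le R$. Then $2E\le\kappa(\tau)$.
\end{proposition}

\begin{proof}
Fix $\gamma>0$, and choose $R\ge1$ with $R^2\ge2E(1+1/\gamma)$. Clipping the outcome allows us to assume $|T|\le R$. By Naimark's theorem, the measurement consists of an isometry $W$ followed by measurement of a bounded self-adjoint operator, also denoted $T$.

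Let $\Phi(y)=\varphi_0^{\gamma N}(y)\,W\varphi_{-y}^{N/c}$ and $N'=(1+c\gamma)N$. Since $\langle\varphi_t^M,\varphi_{t'}^M\rangle=e^{-M(t-t')^2/8}$, we have
\[
\int\langle\Phi(y+t),\Phi(y)\rangle\,dy=e^{-N't^2/8c}.
\]
Take Fourier transforms at scale $N'$, and define $\psi$ by $\hat\psi(u)=e^{-iN'uT}\hat\Phi(u)$. Then
\[
\|\hat\psi(u)\|^2=\sqrt{8\pi c/N'}\;e^{-2cN'u^2}.
\]
Moreover, $\|\psi(x)\|^2$ is the density of $x=y+T$, where $y\sim\mathcal N(0,1/(\gamma N))$ and $T$ is measured on $\varphi_{-y}^{N/c}$.

Let $\xi$ be an independent variable as in \eqref{eq:thermal}, and put $t=-y-\xi$. Then $x+\xi=T-t$, and $T$ is measured on $\varphi_{t+\xi}^{N/c}$. Given $\xi$, the density of $t$ is at most $\sqrt{\gamma N}$. Integrating the hypothesis over $|t|\le R$ therefore gives
\[
\Pr(|x+\xi|>1)\le2R\sqrt{\gamma N}\,e^{-NE}+\Pr(|t|>R)\le e^{N[-E+o(1)]}.
\]
The left side is at least $\Pr(|x|>1-2sv)\Pr(\xi\ge2sv)$. Hence, uniformly for $v\ge0$ with $2sv\le1$,
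\[
\Pr(|x|>1-2sv)\le e^{N[-E+2sv^2+o(1)]}.
\]
Also, $\Pr(|x|>l)\le2e^{-\gamma N(l-R)^2/2}$ for $l\ge2R$. Apply Cauchy--Schwarz on $[-2R,2R]$ and on the unit intervals beyond it. This proves \eqref{eq:tail}, with $N$ in the exponent.

Finally, let $\gamma\to0$, choosing $N$ sufficiently large for each $\gamma$. Then $N'/N\to1$. After multiplication by a factor $e^{o(N)}$, the functions $\psi$ satisfy the hypotheses of Lemma \ref{lem:converse} at scale $N'$.
\end{proof}

\section{Sharp Bounds for Independent Copies}\label{sec:main}

\subsection{Exponentially Accurate Simulation}

Quantum local asymptotic normality \cite{GK} has errors that vanish with $n$, whereas we need errors smaller than $e^{-CN}$ for every $C$. The next lemma provides them, at the cost of an arbitrarily small surplus of information. Its hypothesis is the ordering of quantum geometric tensors that governs conversion with vanishing error in \cite{YMST}.

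\begin{lemma}[Simulation from Coherent States]\label{lem:sim}
Let $\Psi_\theta$ be a real-analytic family of unit vectors in a finite-dimensional space, with $\partial_j\Psi\perp\Psi$ at $\theta=0$. Put $\Sigma_{jk}=\langle\partial_j\Psi,\partial_k\Psi\rangle$ at that point, and let $\Sigma'-\Sigma$ be positive definite. Let $\Phi^n_\theta$ be unit vectors with
\[
\langle\Phi^n_\theta,\Phi^n_{\theta'}\rangle=\overline{\alpha_n(\theta)}\,\alpha_n(\theta')\,e^{n\theta^T\Sigma'\theta'}
\]
for some scalars $\alpha_n(\theta)$. Then there is $c_0>0$ such that, for large $n$, one channel maps every $\Phi_\theta^n$ with $|\theta|\le c_0$ to within $e^{-c_0n}$ of $\Psi_\theta^{\otimes n}$ in trace norm.
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{app:sim}.
\end{proof}

Since $N=o(n)$, this error never affects our exponents. To apply the lemma to mixed states, we regard a matrix $\Psi$ with $\Psi\Psi^*=\rho$ as a purification of $\rho$.

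\begin{lemma}[Purifications with Prescribed Derivatives]\label{lem:purif}
Let $\rho_\theta$ be analytic and of constant rank. Suppose that $\partial_j\rho=B_j\rho+\rho B_j^*$ at $0$. Then, near $0$, there is an analytic purification with $\partial_j\Psi=B_j\Psi$ at $0$.
\end{lemma}

\begin{proof}
Let $W$ be an isometry onto the support of $\rho$. Constant rank implies that $\Psi_\theta=\rho_\theta W(W^*\rho_\theta W)^{-1/2}$ is an analytic purification with full column rank. At $0$, the matrix $C_j=B_j\Psi-\partial_j\Psi$ satisfies $C_j\Psi^*+\Psi C_j^*=0$. Its range thus lies in that of $\Psi$, and $C_j=\Psi K_j$ with $K_j$ anti-Hermitian. Replace $\Psi_\theta$ by $\Psi_\theta\exp(\sum_j\theta_jK_j)$.
\end{proof}

\subsection{The Universal Constant}

\begin{theorem}[Sharp Cram\'er--Rao Bound for Confidence Intervals]\label{thm:main}
Under Assumption \ref{ass},
\[
1\le\kappa(\tau)\le\lEff\le\uEff\le\kappa_* .
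\]
In particular, every one-parameter family of pure states has $\Eff=\kappa_*$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:ach} and Lemmas \ref{lem:tau} and \ref{lem:kappa}, only the last inequality remains. Take $V=1$ and $e_1=J^{-1}\nabla f(0)$. Along the line $\theta=\vartheta e_1$, we have $f=\vartheta+o(\vartheta)$, and the derivative of the state is $\frac12(X\rho+\rho X)$. Lemma \ref{lem:purif} gives a purification with derivative $\frac12X\Psi$, so $\Sigma=\frac14$.

Fix $\gamma>0$. By Lemma \ref{lem:sim} and a partial trace, we can convert $\varphi_\vartheta^{(1+\gamma)n}$ into $\rho_{\vartheta e_1}^{\otimes n}$ with error $e^{-c_0n}$. For $|\vartheta|=O(\eps)$ and large $n$, an estimate within $\eps$ of $f$ is within $\eps'=(1+\gamma)\eps$ of $\vartheta$.

Measure position in units of $\eps'$. We obtain an estimator for the model \eqref{eq:thermal} with purity one and parameter $N'=(1+\gamma)^3N$. Proposition \ref{prop:gauss} gives $\uEff\le(1+\gamma)^3\kappa_*$. Let $\gamma\to0$.
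\end{proof}

\begin{remark}[Comparison with {\cite[Theorem 6]{Hayashi}}]
Hayashi's bound applies to a sequence of estimators that is fixed before $\eps$ tends to zero. The unitary $U(Y)$ depends on $\eps$, so the two results are consistent. Classically, knowing the tolerance in advance does not change the minimax exponent \eqref{eq:classical}. Theorem \ref{thm:main} shows that in a quantum model it can, and gives the largest possible benefit.
\end{remark}

\subsection{Models Governed by the Quantum Fisher Information}

\begin{theorem}[Characterization of Unit Efficiency]\label{thm:dichotomy}
Under Assumption \ref{ass}, $\Eff=1$ if $i[X,\rho]\in\mathcal T$. Otherwise,
\[
\lEff\ge1+\frac{\tau^4}{9+6\tau^2}>1 .
\]
\end{theorem}

\begin{proof}
The lower bounds follow from Lemmas \ref{lem:tau} and \ref{lem:kappa} and Proposition \ref{prop:ach}. It remains to prove $\uEff\le1$ when $i[X,\rho]\in\mathcal T$.

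Take $V=1$ and $e_1$ as above. Choose $e_2\in\R^p$, possibly zero, along which the state has derivative $i[X,\rho]$. By \eqref{eq:X}, $e_2\cdot\nabla f(0)=0$. The family $(\vartheta_1,\vartheta_2)\mapsto\rho_{\vartheta_1e_1+\vartheta_2e_2}$ has an analytic purification with derivatives $\frac12X\Psi$ and $iX\Psi$.

For $\gamma>0$, consider the Gaussian vectors
\[
\Phi_{t,y}=e^{iNy(x_1+x_3)}\varphi_t^N(x_1)\,\varphi_t^{\gamma N}(x_2)\,\varphi_0^{N/\gamma}(x_3),
\]
where $x_1,x_2,x_3$ now denote coordinates on $\R^3$. Their inner products are
\[
\langle\Phi_{t,y},\Phi_{t',y'}\rangle=\exp N\Big[-\frac{1+\gamma}8(t-t')^2-\frac{1+\gamma}2(y-y')^2+\frac i2(y'-y)(t+t')\Big].
\]
With $(\vartheta_1,\vartheta_2)=\eps(t,y)$, Lemma \ref{lem:sim} applies, since
\[
\Sigma=\begin{pmatrix}1/4&i/2\\-i/2&1\end{pmatrix},\qquad
\Sigma'=\Sigma+\gamma\begin{pmatrix}1/4&0\\0&1\end{pmatrix}.
\]

Suppose that $\uEff>2E$, and put $t_0=1+\gamma$. Fix $R$. Simulate the copies, apply a good estimator, and test whether its outcome is positive. Along a subsequence, this gives operators $0\le\Pi\le I$ with
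\[
\|\Pi\Phi_{-t_0,y}\|^2\le2e^{-NE},\qquad\|(I-\Pi)\Phi_{t_0,y}\|^2\le2e^{-NE}\qquad\text{for all }|y|\le R .
\]
Form the superpositions $\Xi_\pm=\mathbb E\,\Phi_{\pm t_0,y}$, where $y\sim\mathcal N(0,1/(\gamma N))$. Thus $\Xi_\pm=e^{-N(x_1+x_3)^2/2\gamma}\Phi_{\pm t_0,0}$. With $C=\sqrt{\gamma/(2+3\gamma)}$, Gaussian integration gives
\[
\langle\Xi_-,\Xi_+\rangle=Ce^{-N(1+\gamma)t_0^2/2},\qquad\|\Xi_\pm\|^2=Ce^{-Nt_0^2/(2+3\gamma)} .
\]
On the other hand, the triangle inequality gives
\[
\langle\Xi_-,\Xi_+\rangle=\langle\Pi\Xi_-,\Xi_+\rangle+\langle\Xi_-,(I-\Pi)\Xi_+\rangle
\le2\|\Xi_+\|\big(\sqrt2\,e^{-NE/2}+2e^{-\gamma NR^2/2}\big).
\]
Taking $\gamma R^2\ge E$, we conclude that
\[
E\le t_0^2\Big(1+\gamma-\frac1{2+3\gamma}\Big).
\]
The right side tends to $\frac12$ as $\gamma\to0$.
\end{proof}

\subsection{Application I: Quantum U-Statistics}

\begin{corollary}[Optimality of Quantum U-Statistics]
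Let the model consist of all states near a full-rank state $\rho$. Let $f$ be a polynomial functional whose matrix gradient satisfies $\mathrm{Var}_\rho(\nabla f(\rho))>0$. Then its quantum U-statistic attains the locally minimax moderate deviation exponent among all measurements.
\end{corollary}

\begin{proof}
Here $\mathcal T$ contains every traceless Hermitian matrix, $X$ is the centred gradient, and $V=\mathrm{Var}_\rho(\nabla f(\rho))$. Theorem \ref{thm:dichotomy} gives $\Eff=1$.

The Bernstein-type inequality of \cite{DWC} bounds the failure probability of the U-statistic $U_{n,k}$ by
\[
2\exp\Big(-\frac{n\eps^2}{2n\mathrm{Var}(U_{n,k})+C(\sqrt\eps+\eps)}\Big),
\]
where $C$ depends only on the kernel. The Hoeffding decomposition \cite{GB,DWC} gives $n\mathrm{Var}(U_{n,k})\to V$, uniformly for $|\theta|\le R\eps$.
\end{proof}

\begin{remark}[Orthogonal Nuisance Parameters]
Consider estimating the longitude of a pure qubit near the equator. If the qubit is known to lie on the equator, then $\Eff=\kappa_*$. If its latitude is also unknown, then $\Eff=1$. The variance bound $V$ is the same in both problems. A nuisance parameter that costs nothing in variance can therefore lengthen the optimal confidence interval.
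\end{remark}

\subsection{Application II: Phase Estimation with Noisy Qubits}

For a known $r\in(0,1]$, consider
\begin{equation}\label{eq:qubit}
\rho_\theta=\tfrac12\big(I+r\cos\theta\,\sigma_z+r\sin\theta\,\sigma_x\big),\qquad f(\theta)=\theta .
\end{equation}
Here $V=r^{-2}$ and $X=\sigma_x/r$. The ancillary operators are spanned by $\sigma_y$ and $\sigma_z-rI$, and it follows that $\tau=r$.

\begin{theorem}[Exact Efficiency at Every Noise Level]\label{thm:qubit}
The model \eqref{eq:qubit} has $\Eff=\kappa(r)$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, we need only prove $\uEff\le\kappa(r)$ for $r<1$. Put $\bar n=(1-r)/2r$ and $z_\theta=\tan(\theta/2)$. Let $|z\rangle$ be the unit vector proportional to $|0\rangle+z|1\rangle$.

In the total-spin decomposition \cite{GK}, $\rho_\theta^{\otimes n}$ is a direct sum of states $\rho_{k,\theta}$ on $\mathrm{Sym}^k\mathbb C^2$, each tensored with a maximally mixed state. The weights do not depend on $\theta$, and under them $k=rn+O(\sqrt n)$ in probability. The state $\rho_{k,\theta}$ is the normalized restriction of $B^{\otimes k}$, where $B=2\rho_\theta/(1+r)$. Its normalizing constant is a geometric sum, which is at most $\bar n+1$. Also,
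\[
\langle z|B^{-1}|z\rangle=1+\big(1-|\langle z|z_\theta\rangle|^2\big)/\bar n\le e^{|z-z_\theta|^2/\bar n}.
\]
For a positive invertible $A$, we have $|w\rangle\langle w|\le\langle w|A^{-1}|w\rangle A$. Hence
\begin{equation}\label{eq:dom}
|z\rangle\langle z|^{\otimes k}\le(\bar n+1)\,e^{k|z-z_\theta|^2/\bar n}\rho_{k,\theta}.
\end{equation}

Let $K=(1+2\sqrt\eps)rn$. We define a channel on one bosonic mode, and describe its action on the coherent state of amplitude $\sqrt Kz$.
\begin{enumerate}
\item Add a second mode in the coherent state of amplitude $\sqrt K$, and count the total number of photons. This leaves a Poisson number of copies of $|z\rangle$, with mean at least $K$.
\item Draw $k$ from the spin weights, conditioned on $k\le(1+\sqrt\eps)rn$. The conditioning event has probability tending to one.
\item Keep $k$ copies, and embed them in the corresponding block of $n$ qubits together with its maximally mixed factor.
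\end{enumerate}
Too few copies are available with probability at most $e^{-\eps rn/3}$, which is negligible because $\eps n/N\to\infty$. Apart from this event, \eqref{eq:dom} shows that the output is at most
\[
2(\bar n+1)e^{K|z-z_\theta|^2/\bar n}\rho_\theta^{\otimes n}.
\]

Now take $z$ random, with density $(K/\pi\bar n)e^{-K|z-z_\theta|^2/\bar n}$. The input is then a thermal state with mean photon number $\bar n$, displaced by $\sqrt Kz_\theta$. Suppose that an estimator fails on $\rho_\theta^{\otimes n}$ with probability $\delta$. Splitting the integral at $|z-z_\theta|=M\eps$ shows that it fails on the output of the channel with probability at most
\[
O(M^2N)\,\delta+e^{-KM^2\eps^2/\bar n}+e^{-\eps rn/3}.
\]
For a sufficiently large constant $M$, this preserves any given exponent at scale $N$.

The input has purity $1/(2\bar n+1)=r$. Let $\mathsf a$ be the annihilation operator, and put $\eps'=(1+\gamma)\eps$. The quadrature $(\mathsf a+\mathsf a^*)/(\eps'\sqrt K)$ has mean $t=2z_\theta/\eps'$ and variance $1/N'$, where
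\[
N'=rK\eps'^2=(1+\gamma)^2N(1+o(1)).
\]
The input is thus $\sigma_t^{N'}$ with $\tau=r$. Since $2z_\theta=\theta+o(\eps)$, an estimate within $\eps$ of $\theta$, divided by $\eps'$, is within $1$ of $t$. Proposition \ref{prop:gauss} gives $\uEff\le(1+\gamma)^2\kappa(r)$. Let $\gamma\to0$.
\end{proof}

The restriction to shrinking neighbourhoods can be removed in this model.

\begin{corollary}[Global Sample Complexity]\label{cor:global}
Let $e_n(\eps)$ be the minimax probability of an angular error greater than $\eps$ in \eqref{eq:qubit}, with $\theta$ ranging over the whole circle. Let $n^*(\eps,\delta)$ be the least $n$ with $e_n(\eps)\le\delta$. Then
\[
n^*(\eps,\delta)=(1+o(1))\frac{2\log(1/\delta)}{\kappa(r)\,r^2\eps^2}
\]
as $\eps,\delta\to0$, at arbitrary relative speeds. Moreover, for fixed $\eps$, the lower and upper limits of $-\frac1n\log e_n(\eps)$ as $n\to\infty$ are both asymptotic to $\kappa(r)r^2\eps^2/2$ as $\eps\to0$.
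\end{corollary}

\begin{proof}
The local converse applies to the whole circle. For achievability, spend $\gamma n$ copies on measurements of $\sigma_x$ and $\sigma_z$. By Hoeffding's inequality, this locates $\theta$ within $R\eps$, except with probability $4e^{-c_1\gamma R^2N}$ for an absolute constant $c_1>0$. Rotate the remaining copies back by the estimated angle, and apply the local estimator. Taking $R$ large and then $\gamma\to0$ gives
\[
-\log e_n(\eps)=(1+o(1))\,\kappa(r)N/2
\]
along every sequence with $\eps\to0$ and $N\to\infty$. The first assertion follows because $e_n(\eps)$ is non-increasing in $n$. The second follows by taking diagonal sequences.
\end{proof}

\begin{remark}[Comparison with the Chernoff Bound of \cite{Meyer}]
For \eqref{eq:qubit}, the upper bound of \cite{Meyer} is the Chernoff distance between $\rho_0$ and $\rho_{2\eps}$. It equals
\[
-\log\big(1-(1-\sqrt{1-r^2})\sin^2\eps\big),
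\]
which corresponds to the efficiency $2/(1+\sqrt{1-r^2})$. By \eqref{eq:kbounds} and $\kappa_*<2$, this is strictly larger than $\kappa(r)$ for every $r\in(0,1]$. The pairwise formula valid for finitely many hypotheses therefore fails for all sufficiently small fixed tolerances.
\end{remark}

\section{Conclusion}

The QFI gives the minimax moderate deviation exponent exactly when $i[X,\rho]$ is tangent to the model, and this covers the quantum U-statistics of \cite{DWC}. In every other regular model, a collective phase applied before the usual measurement gives a strictly larger exponent. The largest possible gain is $\kappa_*=1.25737\ldots$, and all one-parameter pure models attain it.

Theorem \ref{thm:qubit} shows that the lower bound $\kappa(\tau)$ is sharp for each $\tau$. For a general model with $0<\tau<1$, we have only placed the efficiency in $[\kappa(\tau),\kappa_*]$. We have also not found the exponent at a fixed positive tolerance, or removed analyticity from the converse.

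\appendices

\section*{Organization of the Appendices}

Appendix \ref{app:h} derives the properties of the obstacle problem from the maximum principle. Appendix \ref{app:sim} proves the simulation lemma.

\section{Proof of Lemma \ref{lem:h}}\label{app:h}

We use the following form of the maximum principle on a rectangle, quadrant or half-plane. If a bounded continuous function is nonpositive on the boundary, and is subharmonic wherever it is positive, then it is nonpositive. In particular, $h\le k$ whenever $k\ge0$ is bounded and continuous, $\Delta k\le2s$, and $h\le k$ on the boundary. Indeed, $h>k$ forces $h>0$, and hence $\Delta h=2s$.

For $s=0$, the Poisson integral solves \eqref{eq:obstacle}. For $s>0$, the obstacle problem on a rectangle with nonnegative Lipschitz boundary data has a continuous solution $h\ge0$ with $\Delta h=2s\one_{\{h>0\}}$ \cite[Chapter 1]{Friedman}. Take a large rectangle, with data $b$ on the bottom and $0$ on the other sides. Compare the solution with
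\[
\big(\sqrt{E/2}-\sqrt s\,v\big)_+^2\qquad\text{and}\qquad\big(\sqrt{E/2}-\sqrt s\,(\pm u-a)\big)_+^2 .
\]
It vanishes near the other three sides, so it extends by zero to the half-plane.

Comparison now gives uniqueness, evenness, (c) and (d). It also gives $h\le\mathcal Pb$, so $h$ tends to $0$ at infinity. For $u_0\ge0$, compare $h(u,v)$ with $h(2u_0-u,v)$ on the quadrant $u>u_0$. This proves monotonicity in $|u|$. Comparison with the constant $h(0,v_0)$ on $\{v>v_0\}$ completes (a).

For (b), fix $d>0$, and consider
\[
2h(u,v)-h(u+d,v)-h(u-d,v)-2cd^2 .
\]
It is nonpositive on the real axis, because $b+cu^2$ is convex. Where it is positive, we have $h(u,v)>0$, so it is subharmonic there. It is therefore nonpositive everywhere. \hfill$\square$

\section{Proof of Lemma \ref{lem:sim}}\label{app:sim}

Call a kernel \emph{positive} if it is the Gram kernel of a family of vectors. Products of positive kernels are positive. As in the criterion of \cite{CJW}, we construct the channel by factoring a Gram kernel.

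Put $\tilde\Psi_\theta=\Psi_\theta/\langle\Psi_0,\Psi_\theta\rangle$. Near $0$,
\[
\langle\tilde\Psi_\theta,\tilde\Psi_{\theta'}\rangle=\exp\big(\theta^T\Sigma\theta'+w(\theta,\theta')\big),
\]
where $w$ is a Hermitian kernel whose power series has only terms of total degree at least three. For a series $A=\sum A_{\alpha\beta}\theta^\alpha\theta'^\beta$, let
\[
\|A\|_\lambda=\sum|A_{\alpha\beta}|\lambda^{|\alpha|+|\beta|}.
\]
This norm is submultiplicative. For some $C>0$ and all small $\lambda$, we have $\|w\|_\lambda\le C\lambda^3$. Fix such a $\lambda$ with $\Sigma'-\Sigma\ge9C\lambda I$, and set $m=\lceil2C\lambda^3n\rceil$.

\emph{Step 1: Absorbing the higher-order terms.} Let $S=\prod_{j=1}^p(1-\theta_j\theta_j'/\lambda^2)^{-1}$ be the Szeg\H{o} kernel. In the variables $\theta/\lambda$ and $\theta'/\lambda$, its coefficient matrix is the identity. Multiplying $S$ by a monomial in these variables gives a coefficient matrix that is a partial isometry. Hence $(1+A)S$ is positive whenever $A$ is Hermitian and $\|A\|_\lambda\le1$.

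We have $\|e^{-nw/m}-1\|_\lambda\le e^{1/2}-1<1$. Taking an $m$th power shows that
\[
K_1=e^{-nw}S^m
\]
is positive. For large $n$, our choice of $\lambda$ also makes
\[
K_2=\exp\big(\theta^T[\,n(\Sigma'-\Sigma)-4m\lambda^{-2}I\,]\theta'\big)
\]
positive. With $F(x)=e^{4mx}(1-x)^m$, we obtain the identity
\begin{equation}\label{eq:factor}
e^{n\theta^T\Sigma'\theta'}=\langle\tilde\Psi_\theta,\tilde\Psi_{\theta'}\rangle^n\,K_1K_2\prod_{j=1}^pF(\theta_j\theta_j'/\lambda^2).
\end{equation}

\emph{Step 2: The last factor is almost positive.} Write $F=\sum_kf_kx^k$. The equation $(1-x)F'=(3m-4mx)F$ shows that the ratios $r_k=(k+1)f_{k+1}/f_k$ satisfy
\[
r_0=3m,\qquad r_k=3m+k-4mk/r_{k-1}.
\]
By induction, $r_k\ge3m-k\ge2m$ for $k\le m$. Thus $f_k>0$ for $k\le m$. Also, $\sum_k|f_k|\le(2e^4)^m$.

Separate the monomials in the last factor of \eqref{eq:factor} by the signs of their coefficients. This writes that factor as $K_+-K_-$, with both kernels positive. Every monomial of $K_-$ contains a power greater than $m$ of some $\theta_j\theta_j'/\lambda^2$.

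Restrict $\theta$ by $\theta_j^2/\lambda^2\le x_0:=e^{-1}(2e^4)^{-p}$ for all $j$. Then
\[
K_-(\theta,\theta)\le x_0^m(2e^4)^{mp}=e^{-m},\qquad (K_+-K_-)(\theta,\theta)\ge1 .
\]
The second inequality holds because $F\ge1$ on $[0,\frac12]$.

\emph{Step 3: Construction of the channel.} Move the term containing $K_-$ to the left side of \eqref{eq:factor}, and multiply by $\overline{\alpha_n(\theta)}\alpha_n(\theta')$. We obtain vectors $\beta_\theta$ and $\zeta_\theta$ such that the families
\[
\Phi^n_\theta\oplus\beta_\theta\qquad\text{and}\qquad\Psi_\theta^{\otimes n}\otimes\zeta_\theta
\]
have the same Gram kernel. Moreover,
\[
\|\beta_\theta\|^2=\frac{K_-(\theta,\theta)}{(K_+-K_-)(\theta,\theta)}\le e^{-m}.
\]
After enlarging the space of the $\zeta_\theta$ if necessary, there is an isometry that maps the first family to the second. Apply it to $\Phi^n_\theta\oplus0$, and discard the last tensor factor. The result is within $O(e^{-m/2})$ of $\Psi_\theta^{\otimes n}$ in trace norm. Since $m\ge2C\lambda^3n$, the lemma follows. \hfill$\square$

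\end{document}
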